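# Hidden Markov Nonlinear ICA Without a Full-Rank Transition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov nonlinear ICA recovers independent components from a time series whose nonstationarity is driven by an unobserved state. Its identifiability theorem requires an invertible transition matrix and a known number of states. We remove both requirements, together with the Markov assumption. For components with polynomial log-densities, such as Gaussians, we replace them by one condition on the Jacobian of a vector of density ratios. Given the usual variability of the parameters, and states that are dynamically distinct, this condition is necessary and sufficient. This holds at every parameter value and for every measurable bijective mixing function, and the law of the hidden states is then identified too. For a generic model with $N$ components and a transition matrix of rank $r$, the condition becomes $r^2\ge N+1$, however many states there are. For arbitrary exponential families with $V$ analytic statistics per component, we show that rank of order $\sqrt{NV}$ is generically sufficient under smooth mixing.

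## 1 INTRODUCTION

Nonlinear Independent Component Analysis (ICA) seeks the latent components behind data that have passed through an unknown invertible function. The task becomes well posed when an auxiliary variable modulates the distributions of the components (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020). Hälvä and Hyvärinen (2020) showed that this variable need not be observed: it can be the state of a Hidden Markov Model (HMM).

Their proof first recovers the emission distributions by a theorem on nonparametric HMMs, and then proceeds as if the state were observed. The first step needs a transition matrix of full rank, an assumption they single out as crucial. It fails as soon as two states have the same transition probabilities. It also fails for the low-rank transition matrices that are natural when there are many states.

In this work we determine how much temporal dependence is really needed. Any state process, Markov or not, reveals a certain linear space of *mixtures* of the emission distributions. This space may be far too small to determine the emissions nonparametrically. We show that it can nevertheless determine the nonlinear ICA model. There are three main results.

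- For polynomial log-densities, we give an exact criterion for identifiability (Theorems 4 and 5). It involves no genericity, no differentiability of the mixing function and no knowledge of the number of states. For Gaussian components satisfying the usual variability condition, it leads to a complete characterization (Theorem 6).
- For general exponential families with analytic statistics, we give a sufficient condition that does not become stricter as the number of states grows (Theorem 3).
- For Markov chains with $C\ge NV+1$ states and polynomial log-densities, the generically required rank falls from $C$ to $\lceil\sqrt{N+1}\,\rceil$, and this value is optimal (Theorem 7).

## 2 BACKGROUND

We first review the identifiability results for observed and hidden states, and then state the two classical theorems that our proofs use.

### 2.1 NONLINEAR ICA WITH OBSERVED STATES

Nonlinear ICA is unidentifiable from i.i.d. data, partly because the mixing function can be composed with measure-preserving maps (Hyvärinen and Pajunen, 1999). Suppose instead that each of $N$ components follows an exponential family with $V$ statistics, with parameters that depend on an observed state. The Jacobian of the mixing then cancels from the density ratios between states. With $NV+1$ sufficiently different states, these ratios give the statistics up to an affine map (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). For Gaussians they give the components themselves (Sorrenson et al., 2020).

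### 2.2 HIDDEN STATES AND RANK CONDITIONS

Nonparametric HMMs are identifiable when the transition matrix has full rank and the emissions are linearly independent (Gassiat et al., 2016, building on Allman et al., 2009). Alexandrovich et al. (2016) need only distinct emissions, but retain full rank.

Theorem 2 of Hälvä and Hyvärinen (2020) combines the first of these results with the ratio argument. It assumes an irreducible chain of full rank, a known number of states, sufficiently variable parameters, linearly independent emissions and bijective mixing. Morioka et al. (2021) extend this approach to autoregressive observations, again with full rank.

Later results change the model in other ways. Hälvä et al. (2021) require the component processes to be unconditionally independent, which a shared hidden state generally prevents. Kivva et al. (2022) and Balsells-Rodas et al. (2026a) allow an unknown number of states, but require piecewise affine mixing.

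The closest recent work is that of Balsells-Rodas et al. (2026b), who allow diffeomorphic mixing and an unknown number of states. They assume self-transition probabilities above $1/2$, which forces full rank. They also need an autoregressive mean with nonsingular Jacobian, which excludes the present model. Their proof begins by equating predictive mixtures, as does our Lemma 1. We know of no earlier result for a shared hidden state and unrestricted mixing in which these mixtures span fewer dimensions than there are states.

### 2.3 TWO CLASSICAL THEOREMS

Let $\mathbb F$ be the fraction field either of the real analytic functions on a ball in $\mathbb R^N$, or of the real formal power series in $N$ variables. It has derivations $\partial_1,\dots,\partial_N$, whose field of constants is $\mathbb R$. We write $\operatorname{trdeg}$ for transcendence degree over $\mathbb R$.

**Theorem 1** (Ax, 1971, Theorem 3). *Let $\gamma_1,\dots,\gamma_n\in\mathbb F$ be analytic functions, or power series, that are linearly independent over $\mathbb Q$ modulo constants. Then*
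$$\operatorname{trdeg}\mathbb R(\gamma_1,\dots,\gamma_n,e^{\gamma_1},\dots,e^{\gamma_n})\ge n+\operatorname{rank}(\partial_i\gamma_j).$$

We also use the following standard consequence.

**(E)** *Exponentials of polynomials that are distinct modulo constants are linearly independent over the functions algebraic over $\mathbb R(s)$.*

To see this, take a basis $\gamma_j$ of the additive group generated, modulo constants, by the polynomials and $s_1,\dots,s_N$. By Theorem 1 the $e^{\gamma_j}$ are algebraically independent over $\mathbb R(s)$. The given exponentials are multiples of distinct Laurent monomials in them.

**Theorem 2** (Bernstein, 1972). *Let $F\ge0$ be a nonzero polynomial on $\mathbb R^N$. There is a countable set $\Sigma\subset\mathbb C$, depending only on $F$, with the following property. For each Schwartz function $\varphi$, the integral $\mathcal I(\zeta,\varphi)=\int F^\zeta\varphi\,ds$, defined for $\operatorname{Re}\zeta>0$, extends meromorphically to $\mathbb C$ with all its poles in $\Sigma$.*

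## 3 NONLINEAR ICA WITH AN ARBITRARY HIDDEN STATE PROCESS

### 3.1 MODEL DEFINITION

The states $c^{(1)},\dots,c^{(\tau)}\in\{1,\dots,C\}$ have an arbitrary joint law $P$, under which every state has positive probability at some time. Given the states, the source vectors $s^{(t)}$ are independent. In state $c$ the source vector has density
$$p_c(s)=\frac{\prod_{i=1}^N\rho_i(s_i)}{Z(\lambda_c)}\exp\langle\lambda_c,\mathbf T(s)\rangle,\qquad \mathbf T(s)=(\mathbf T_1(s_1),\dots,\mathbf T_N(s_N)),$$
on a product $I$ of open intervals. The base densities $\rho_i$ are smooth and positive. Each $\mathbf T_i$ consists of $V$ real analytic functions that are linearly independent modulo constants. The $\lambda_c$ are distinct, and $L$ denotes the $(C-1)\times NV$ matrix with rows $\lambda_c-\lambda_1$. The usual variability condition is $\operatorname{rank}L=NV$.

We observe $x^{(t)}=f(s^{(t)})$, where $f:I\to\mathbb R^N$ is a Borel bijection with inverse $g$. The emission distribution of state $c$ is the image of $p_c\,ds$ under $f$.

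We call the model *polynomial* if $I=\mathbb R^N$ and all $\log\rho_i$ and $\mathbf T_i$ are polynomials. Gaussian components are the case $\mathbf T_i=(s_i,s_i^2)$, $\rho_i=1$. In a polynomial model, $q_c=\log p_c$ is a sum of univariate polynomials, so integrability gives
$$q_c(s)\le a-a'|s|^2\quad\text{for some }a,a'>0.\tag{1}$$
By (E), the $p_c$ are then automatically linearly independent.

### 3.2 THE MIXTURES REVEALED BY THE DYNAMICS

Let $\mathcal V\subseteq\mathbb R^C$ be the span of the vectors
$$v^{t,b}=\big(P(c^{(t)}=c,\ c^{(u)}=b_u\text{ for all }u\ne t)\big)_{c=1}^C,$$
over all times $t$ and all values $b$ of the other states. Put $d=\dim\mathcal V$. The time average $v^0$ of the marginal laws of the states lies in $\mathcal V$ and has positive entries.

For $v\in\mathbb R^C$ write $m_v=\sum_cv_cp_c$. Extend $v^0$ to a basis $v^0,\dots,v^{d-1}$ of $\mathcal V$, abbreviate $m_k=m_{v^k}$, and set
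$$\Phi=(y_1,\dots,y_{d-1}),\qquad y_k=m_k/m_0 .$$
The base densities cancel, so $\Phi$ is analytic. Our central condition does not depend on the choice of basis:

**(R)** *The Jacobian of $\Phi$ has rank $N$ at some point.*

Two states $c\ne c'$ are *twins* if $v_c/v_c^0=v_{c'}/v^0_{c'}$ for all $v\in\mathcal V$. This means that the choice between them is always made by an independent toss of the same coin.

## 4 IDENTIFIABILITY THEORY

### 4.1 DEFINITIONS

**Definition 1.** Two models with $N$ components are *equivalent* if they give the same law to $(x^{(1)},\dots,x^{(\tau)})$. We mark the second model with hats and write $h=\hat g\circ f$. Its number of states, state law, base densities and statistics may all differ from those of the first.

The next definition follows Khemakhem et al. (2020).

**Definition 2.** A model is *$\sim_W$ identifiable* within a class if every equivalent model in that class with the same $V$ satisfies
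$$\mathbf T(s)=W\hat{\mathbf T}(h(s))+b\quad\text{for almost every }s,\tag{2}$$
for some invertible matrix $W$ and vector $b$.

The role of $\mathcal V$ is explained by the following lemma.

**Lemma 1.** *(a) Suppose the $p_c$ are linearly independent. For any equivalent model there is a linear map $v\mapsto\hat v$ from $\mathcal V$ to $\mathbb R^{\hat C}$, taking $v^0$ to $\hat v^0$, such that $h$ carries $m_v\,ds$ to $\hat m_{\hat v}\,dz$.*

*(b) If a Borel bijection $h$ of $I$ preserves $m_v\,ds$ for all $v\in\mathcal V$, then replacing $f$ by $f\circ h^{-1}$ gives an equivalent model.*

*Proof.* (a) Choose bounded functions $\varphi_b$ with $\int\varphi_bp_c=\delta_{bc}$. The signed measure
$$B\mapsto\mathbb E\Big[1_B(x^{(t)})\prod_{u\ne t}\varphi_{b_u}(g(x^{(u)}))\Big]$$
is the image of $m_{v^{t,b}}\,ds$ under $f$. Computed in the second model, it is a linear combination of that model's emissions. Thus a suitable $\hat v$ exists for each $v\in\mathcal V$. Averaging the marginal laws of the $x^{(t)}$ shows that $\hat v^0$ is suitable for $v^0$. Make a choice for the other basis vectors and extend linearly.

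(b) Every one-dimensional slice of the tensor $P$ lies in $\mathcal V$, so $P\in\mathcal V^{\otimes\tau}$. The joint density of the sources is therefore a linear combination of products of functions $m_v(s^{(t)})$ with $v\in\mathcal V$. ∎

In the setting of (a), write $\hat m_k$ for the mixture corresponding to $m_k$, and put $\hat y_k=\hat m_k/\hat m_0$. Then $h$ and $h^{-1}$ preserve null sets, and
$$y_k=\hat y_k\circ h\quad\text{almost everywhere.}\tag{3}$$

### 4.2 GENERAL RESULT

We begin with arbitrary exponential families. Exact results for the polynomial case follow in Section 4.3.

**Theorem 3.** *Assume that:*

1. *the densities $p_c$ are linearly independent;*
2. *$d\ge(2V-1)N+2$;*
3. *$ML$ is invertible for every rational $NV\times(C-1)$ matrix $M$ of rank $NV$;*
4. *$f$ is a $C^\infty$ diffeomorphism.*

*Then the model is $\sim_W$ identifiable within the models whose mixing is a $C^\infty$ diffeomorphism.*

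*Proof.* Fix any point of $I$ and replace all functions by their Taylor series there. The series of the entries of $\mathbf T$ are linearly independent modulo constants, by analyticity. Equation (3) holds everywhere by continuity, so it holds for the series.

Put $\gamma_c=\log(p_c/p_1)$ and $\hat\gamma_k=\log(\hat p_k/\hat p_1)\circ h$. Let $\Lambda$ and $\hat\Lambda$ be their rational spans modulo constants. Write $\hat n=\dim\hat\Lambda$ and $n_0=\dim(\Lambda\cap\hat\Lambda)$.

We have $C\ge d>NV$. Assumption 3 therefore implies that $\dim\Lambda=C-1$, and that the real span of $\Lambda\cap\hat\Lambda$ has dimension $\min(n_0,NV)$. It also gives $\operatorname{rank}L=NV$, so the Jacobian of the $\gamma_c$ has rank $N$ over $\mathbb F$. Let $E$ be the field generated by all $\gamma_c$, all $\hat\gamma_k$ and their exponentials. Theorem 1 yields
$$\operatorname{trdeg}E\ge(C-1+\hat n-n_0)+N.\tag{4}$$

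Suppose that $n_0\le NV$. We bound the same degree from above in three parts.

First, modulo constants, the $\gamma_c$ and $\hat\gamma_k$ lie in two real spaces of dimension at most $NV$, whose intersection has dimension at least $n_0$. They contribute at most $2NV-n_0$.

Second, the $e^{\hat\gamma_k}$ generate a field $E_0$ of degree at most $\hat n$. By (3), it contains every $y_k$.

Third, the vector $(e^{\gamma_c})_c$ has first entry $1$ and satisfies
$$\sum_c(v^k_c-y_kv^0_c)\,e^{\gamma_c}=0,\qquad k=1,\dots,d-1 .$$
These linear equations over $E_0$ are independent because $v^0,\dots,v^{d-1}$ are. The vector thus lies in an affine space of dimension $C-d$ defined over $E_0$.

Altogether,
$$\operatorname{trdeg}E\le(2NV-n_0)+\hat n+(C-d).$$
With (4), this gives $d\le(2V-1)N+1$, a contradiction. Hence $n_0>NV$. The real span of the series $(1,\mathbf T)$ is then contained in that of $(1,\hat{\mathbf T}\circ h)$, and the two are equal by dimension.

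It remains to pass from series to functions. Put $\mathbf T_*=(1,\mathbf T)$ and let $\psi$ be an entry of $\hat{\mathbf T}\circ h$. We have shown that for each $s$ there is a unique vector $a(s)$ with
$$\partial^\alpha\psi(s)=a(s)\cdot\partial^\alpha\mathbf T_*(s)\quad\text{for all multi-indices }\alpha .$$
Near any point, finitely many of the vectors $\partial^\alpha\mathbf T_*(s)$ span $\mathbb R^{NV+1}$, so $a$ is smooth. Differentiating the identity, and using it again at the next order, gives $\partial_ia\cdot\partial^\alpha\mathbf T_*=0$ for all $\alpha$. Thus $a$ is constant on $I$. So $\hat{\mathbf T}\circ h$ is an affine function of $\mathbf T$, and this function is invertible because the entries of $\hat{\mathbf T}$ are independent modulo constants. ∎

#### 4.2.1 Comments on the assumptions of Theorem 3

Assumptions 1 and 3 hold for almost all parameters (Appendix D). Assumption 3 cannot be weakened to $\operatorname{rank}L=NV$, as the following example shows.

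Take one exponentially distributed source with rate $\lambda\in\{1,3,7\}$, driven by a stationary chain with a positive, invertible transition matrix. Then $d=3$. Define $z$ by $\phi(e^{-z})=e^{-s}$, where $\phi(u)=(u+u^2)/2$. Given $\lambda$, the distribution function of $e^{-z}$ is
$$\phi(u)^\lambda=\sum_{j=0}^\lambda\binom\lambda j2^{-\lambda}u^{\lambda+j}.$$
So $z$ is exponential with a random rate $\lambda+j\in\{1,\dots,14\}$. This rate determines $\lambda$, and hence it follows a Markov chain, of rank three. The two models are equivalent, yet $z$ is not an affine function of $s$. The example also shows that Theorem 4 below does not extend to all exponential families.

### 4.3 EXACT IDENTIFIABILITY WITH POLYNOMIAL AND GAUSSIAN COMPONENTS

For polynomial models we can use more than the ratios (3), since $h$ must also transport the measure $m_0\,ds$. This removes the genericity and smoothness assumptions and gives the sharp condition.

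We need two lemmas, proved in Appendices A and B. The first says that an infinitesimal change of the mixture weights can never be undone by moving the sources. Here $\mathbb F$ is the fraction field of the analytic functions on a ball.

**Lemma 2.** *In a polynomial model, let $m_0,\dots,m_N$ be linear combinations of the $e^{q_c}$, with all coefficients of $m_0$ positive. Put $y_k=m_k/m_0$ and suppose that $\Delta=\det(\partial_iy_k)_{i,k=1}^N\not\equiv0$. Let $K=\mathbb R(s,e^{q_1},\dots,e^{q_C})$, and let $D:K\to\mathbb F$ be an $\mathbb R$-linear derivation satisfying*
$$De^{q_c}=e^{q_c}(Dq_c+\chi_c),\qquad Dy_k=0,\qquad D(\Delta/m_0)=0$$
*for all $c$ and $k$, where the $\chi_c$ are real numbers. Then every $\chi_c$ is zero.*

The second lemma matches the individual states of two models locally.

**Lemma 3.** *Take two equivalent polynomial models, the first satisfying (R), and the map $v\mapsto\hat v$ of Lemma 1. Let $h_*$ be an analytic diffeomorphism from a ball $B$ onto an open set, and put $J=|\det\nabla h_*|$. Suppose that $m_v=J\,\hat m_{\hat v}\circ h_*$ on $B$ for all $v\in\mathcal V$. Then $J$ is constant, and there is a bijection $\sigma$ between the two state sets such that*
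$$v_cp_c=J\,\hat v_{\sigma(c)}\,\hat p_{\sigma(c)}\circ h_*\quad\text{on }B,\text{ for all }c\text{ and all }v\in\mathcal V.\tag{5}$$

We can now prove our main theorem.

**Theorem 4.** *Let a polynomial model satisfy (R). Then every equivalent polynomial model has the same number of states. Assume in addition one of the following:*

1. *the first model has no twins;*
2. *$f$ and $\hat f$ are continuous.*

*Then, after relabelling the states, the two models have the same state law and the same emission distributions. If also $\operatorname{rank}L=NV$ and $\hat V=V$, then (2) holds with $W$ invertible.*

*Proof.* By (R), we may order the basis so that $y=(y_1,\dots,y_N)$ has Jacobian determinant $\Delta\not\equiv0$. By analyticity $\Delta\neq0$ almost everywhere, so the law of $y$ under $m_0\,ds$ is absolutely continuous. By (3), this is also the law of $\hat y=(\hat y_1,\dots,\hat y_N)$ under $\hat m_0\,dz$. Sard's theorem then shows that the Jacobian determinant $\hat\Delta$ of $\hat y$ is not identically zero.

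For almost every $s$, therefore, $\Delta(s)\ne0$, $\hat\Delta(h(s))\ne0$ and $y(s)=\hat y(h(s))$. For such an $s$, choose balls $B\ni s$ and $\hat B\ni h(s)$, with rational centres and radii, on which $y$ and $\hat y$ are diffeomorphisms and $y(B)\subseteq\hat y(\hat B)$. Then $h(s)=h_*(s)$ for the analytic map $h_*=(\hat y|_{\hat B})^{-1}\circ y|_B$.

There are countably many such maps. Call $h_*$ a *branch* if the set $\{h=h_*\}$ has positive measure. These sets cover almost all of $\mathbb R^N$. For each Borel subset $S$ of one of them,
$$\int_Sm_v=\int_{h(S)}\hat m_{\hat v}=\int_S|\det\nabla h_*|\;\hat m_{\hat v}\circ h_* .$$
The two integrands over $S$ thus agree on a set of positive measure, and by analyticity they agree on $B$. So Lemma 3 applies to every branch. In particular $\hat C=C$.

Dividing (5) by its instance $v=v^0$ gives $v_c/v_c^0=\hat v_{\sigma(c)}/\hat v^0_{\sigma(c)}$. If two branches have bijections $\sigma$ and $\sigma'$, then $c$ and $\sigma'^{-1}\sigma(c)$ are therefore equal or twins. Under assumption 1, all branches share one bijection. Appendix C proves the same under assumption 2.

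Relabel so that this bijection is the identity. By (5),
$$\frac{v^0_cp_c}{m_0}=\frac{\hat v^0_c\hat p_c}{\hat m_0}\circ h\quad\text{almost everywhere.}$$
Since $h$ carries $m_0\,ds$ to $\hat m_0\,dz$, it carries $v_c^0p_c\,ds$ to $\hat v^0_c\hat p_c\,dz$. Comparing total masses gives $v^0_c=\hat v^0_c$, so the emissions agree. Their $\tau$-fold products are linearly independent, and hence $\hat P=P$.

The last step is the usual ratio argument. From $p_c/p_1=(\hat p_c/\hat p_1)\circ h$ we get $L\mathbf T=\hat L\,\hat{\mathbf T}\circ h+\text{const}$. Applying a left inverse of $L$ gives (2). The matrix $W$ is invertible because no nontrivial combination of the entries of $\mathbf T$ is constant. ∎

Condition (R) cannot be weakened. The proof adapts the measure-preserving constructions of Hyvärinen and Pajunen (1999).

**Theorem 5.** *Suppose a model, polynomial or not, violates (R). Then changing only $f$ produces an equivalent model for which (2) fails for all $W$ and $b$. If the Jacobian of $\Phi$ has rank at most $N-2$ everywhere, then $h$ can be taken to be a $C^\infty$ diffeomorphism.*

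*Proof.* Let $k<N$ be the maximal rank. Choose a small open set on which the rank is $k$ and $\mathbf T$ is injective. After shrinking it, there are coordinates $u$ in which $\Phi$ depends only on $u_1,\dots,u_k$. Replace $u_N$ by an antiderivative, with respect to $u_N$, of the density of $m_0\,ds$. On a small coordinate box we now have $m_0\,ds=du$, and each $m_v\,ds$ has a density depending only on $u_1,\dots,u_k$.

Let $h$ reflect $u_N$ within the box and be the identity elsewhere. If $k\le N-2$, let it instead rotate $(u_{N-1},u_N)$ about the centre of the box. Take the angle to be a nonzero smooth function of the radius and of $u_1,\dots,u_{N-2}$, compactly supported in the box.

In both cases $h$ preserves every $m_v\,ds$, so Lemma 1(b) applies. If (2) held, the open set on which $h$ is the identity would force $W$ to be the identity and $b=0$. But $\mathbf T\circ h\ne\mathbf T$ on an open subset of the box. ∎

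Thus **a polynomial model with $\operatorname{rank}L=NV$ and no twins is $\sim_W$ identifiable within the polynomial models if and only if (R) holds.**

For Gaussians we can also settle the case of twins. Call a map *coordinatewise affine* if it permutes the coordinates and applies an invertible affine map to each.

**Theorem 6.** *Consider a Gaussian model with $\operatorname{rank}L=2N$. The following are equivalent:*

1. *For every equivalent Gaussian model, $h$ is almost everywhere equal to a coordinatewise affine map.*
2. *Condition (R) holds, and the identity is the only coordinatewise affine map that preserves $m_v\,ds$ for all $v\in\mathcal V$.*

*If both mixing functions are continuous, (R) alone implies that $h$ is coordinatewise affine.*

*Proof.* Assume (R). By (5) and the ratio argument, each branch $z=h_*(s)$ satisfies a relation $\mathbf T(s)=W\mathbf T(z)+b$. So $s_i$ and $s_i^2$ are both polynomials in $z$ of degree at most two, without cross terms. Hence $s_i$ is affine in a single coordinate of $z$, and $h_*$ is coordinatewise affine. For continuous mixings, Theorem 4 gives a single such relation for $h$ itself, which proves the last statement.

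The identities $m_v=J\,\hat m_{\hat v}\circ h_*$ now extend to $\mathbb R^N$ by analyticity. Any two branches therefore differ by a coordinatewise affine map preserving all $m_v\,ds$. This shows that 2 implies 1.

If (R) fails, the map constructed in Theorem 5 violates 1. Suppose instead that a coordinatewise affine map other than the identity preserves all $m_v\,ds$. After standardizing each coordinate under $m_0$, this map is a signed permutation. Apply it on the unit ball and use the identity outside. By Lemma 1(b), the resulting map violates 1. ∎

## 5 APPLICATION TO HIDDEN MARKOV MODELS

Let the states form a stationary irreducible Markov chain with transition matrix $A$ and stationary law $\pi$, and let $\tau\ge3$. Write $\odot$ for the entrywise product. Then
$$\mathcal V=\operatorname{span}\{u\odot u':u\in\operatorname{col}A,\ u'\in\operatorname{row}A\}.\tag{6}$$
Indeed, for an interior time $t$, the vector $v^{t,b}$ is a multiple of $(A_{b_{t-1},c}A_{c,b_{t+1}})_c$, and every pair $(b_{t-1},b_{t+1})$ occurs with a positive multiplier. The two end times add nothing, because $\pi\in\operatorname{row}A$ and $\mathbf 1\in\operatorname{col}A$. So the information from the past and from the future multiplies, and a matrix of rank $r$ can reveal up to $r^2$ mixtures.

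Every transition matrix of rank $r$ can be written $A=UU'^{\top}$ with $C\times r$ factors, where $U$ has first column $\mathbf 1$ and $U'^\top\mathbf 1=(1,0,\dots,0)^\top$. Below, "almost every $A$" refers to Lebesgue measure on the pairs of this form for which $A$ has positive entries.

**Theorem 7** (proof in Appendix D). *Fix an exponential family whose natural parameter space has nonempty interior. Let $C\ge NV+1$ and $1\le r\le C$. For almost every $A$ of rank $r$ and almost every $(\lambda_1,\dots,\lambda_C)$, the following hold.*

1. *For a polynomial family, the model is $\sim_W$ identifiable within the polynomial models if and only if*
$$r^2\ge N+1 .$$
*In that case $C$, $A$ and the emissions are also identified, up to relabelling.*
2. *For any family, a model with $C^\infty$ diffeomorphic mixing is $\sim_W$ identifiable within such models if $\min(C,r^2)\ge(2V-1)N+2$.*

*If $r^2\le N$, identifiability fails for every choice of parameters. If $r^2\le N-1$, it fails even among $C^\infty$ diffeomorphic mixings.*

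**Full rank.** If $A$ is invertible, then $\mathcal V=\mathbb R^C$ already for $\tau=2$. There are then no twins. Moreover $L\mathbf T$ is a smooth function of $\Phi$, so $\operatorname{rank}L=NV$ implies (R). For polynomial families, Theorem 4 therefore contains Theorem 2 of Hälvä and Hyvärinen (2020). It needs only two consecutive observations and no knowledge of $C$.

**Singular chains with $d=C$.** The same reasoning applies whenever $\mathcal V=\mathbb R^C$. For example, take the $r^2$ states $(a,b)$ with $1\le a,b\le r$, and move from $(a,b)$ to $(b,b')$ with $b'$ uniform. This chain has rank $r$, and (6) gives $\mathcal V=\mathbb R^C$. Every polynomial model on this chain with $\operatorname{rank}L=NV$ is identifiable.

**Chains with $d<C$.** Here the emissions are not nonparametrically identifiable. Take a nonzero $\eta\perp\mathcal V$ and a small, compactly supported smooth function $\varphi$ with integral zero. Replacing each $p_c$ by $p_c+\eta_c\varphi$ leaves the observed law unchanged, because $P\in\mathcal V^{\otimes\tau}$. No strengthening of the nonparametric HMM theorems can cover this case. Yet by Theorem 7, three Gaussian components driven by a generic rank-two chain on a thousand states are identifiable, together with the whole chain.

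## 6 CONCLUSION

Hidden Markov nonlinear ICA does not need a full-rank transition matrix. For Gaussian and other polynomial components, what matters is whether the density ratios revealed by the dynamics vary in all $N$ directions. Generically, this happens exactly when the rank is at least $\sqrt{N+1}$.

Two questions remain open. For non-polynomial families, our sufficient condition $d\ge(2V-1)N+2$ does not meet the necessary condition $d\ge N+1$. Also, when $\Phi$ has maximal rank exactly $N-1$, our counterexample is discontinuous, so we do not decide that case for continuous mixings.

## Appendix

### A Proof of Lemma 2

The idea is that the hypotheses describe a flow which imitates a reweighting of the states. We isolate one state by a formal expansion, and then show that the flow cannot change its total mass.

**Step 1: divergence identities.** Put $X=-(Ds_1,\dots,Ds_N)$ and $\mathfrak d=D+X\cdot\nabla$. Then $\mathfrak ds_i=0$ and $\mathfrak de^{q_c}=\chi_ce^{q_c}$. So $\mathfrak d$ maps $K$ to itself and commutes with each $\partial_i$, as one checks on generators. The hypothesis on $y_k$ reads
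$$\mathfrak dy_k=X\cdot\nabla y_k.\tag{7}$$
Differentiating gives $D(\partial_iy_k)=\sum_j(\partial_iX_j)\,\partial_jy_k$. Jacobi's formula then gives $D\Delta=\Delta\operatorname{div}X$.

Let $w=m_0^{N+1}\Delta$. Since $D(\Delta/m_0)=0$, we obtain
$$Dm_0=m_0\operatorname{div}X,\qquad Dw=(N+2)\,w\operatorname{div}X.\tag{8}$$
The function $w$ is the determinant with rows $(m_k,\nabla m_k)$, for $0\le k\le N$. It is therefore a finite sum of terms $Qe^\gamma$, where $Q$ is a polynomial and $\gamma$ is a sum of $N+1$ of the $q_c$.

Absorb constants into the coefficients so that $q_c(0)=0$. Let $\Gamma$ be the additive group generated by the $q_c$, which is free abelian of finite rank. By (E), the ring
$$\mathcal R=\bigoplus_{\gamma\in\Gamma}\mathbb R[s]\,e^\gamma$$
is a direct sum. On the summand indexed by $\gamma$, the derivation $\mathfrak d$ is multiplication by $\chi(\gamma)$, where $\chi$ is additive and $\chi(q_c)=\chi_c$. By (7) and Cramer's rule, the entries of $X$ lie in $\mathcal R[1/m_0,1/w]$.

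**Step 2: expansion at a vertex.** It suffices to prove $\chi(q)=0$ for each vertex $q$ of the convex hull of the $q_c$ in $\Gamma\otimes_{\mathbb Z}\mathbb R$. Fix such a vertex. Choose a homomorphism $\nu:\Gamma\to\mathbb Z$ that is uniquely minimized among the $q_c$ at $q$, and that takes distinct values on the exponents of $w$. This is possible because a nonempty open cone, with finitely many hyperplanes removed, contains an integer point. Let $Qe^\delta$ be the nonzero term of $w$ with the smallest value of $\nu$.

Put $\mathcal S=\bigoplus_\gamma\mathbb R[s,1/Q]\,e^\gamma$. Map $\mathcal R$ into the ring $\mathcal S((t))$ of formal Laurent series by $e^\gamma\mapsto e^\gamma t^{\nu(\gamma)}$. This homomorphism commutes with $\mathfrak d$ and the $\partial_i$, which act on series coefficientwise. It sends
$$m_0\mapsto a\,e^qt^{\nu(q)}(1+\alpha),\qquad w\mapsto Qe^\delta t^{\nu(\delta)}(1+\beta),$$
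where $a>0$ and $\alpha,\beta\in t\mathcal S[[t]]$. Both images are units. The homomorphism thus extends to $\mathcal R[1/m_0,1/w]$, and (8) holds in $\mathcal S((t))$ with $D=\mathfrak d-X\cdot\nabla$.

Take $0<\kappa<1/(N+2)$ and $\kappa'=1-(N+2)\kappa$. Using binomial series, define
$$H=(1+\beta)^\kappa(1+\alpha)^{\kappa'}\in1+t\mathcal S[[t]].$$
Also put
$$\theta=\kappa\chi(\delta)+\kappa'\chi(q),\qquad \xi=\kappa\frac{\nabla Q}{Q}+\nabla(\kappa\delta+\kappa'q).$$
By (8),
$$\operatorname{div}X=\kappa\frac{Dw}{w}+\kappa'\frac{Dm_0}{m_0}=\theta-X\cdot\xi+\frac{\mathfrak dH-X\cdot\nabla H}{H}.$$
Equivalently,
$$\theta H+\mathfrak dH=\operatorname{div}(HX)+HX\cdot\xi .$$
Differentiation and multiplication by the entries of $\xi$ preserve each summand $\mathbb R[s,1/Q]\,e^\gamma t^j$. Let $Y\in\mathbb R[s,1/Q]^N$ be the part of $HX$ with $\gamma=0$ and $j=0$. Taking that part of the last identity gives
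$$\theta=\operatorname{div}Y+Y\cdot\xi.\tag{9}$$
This is an identity between rational functions, so no convergence of the series is needed.

**Step 3: integration.** Put $F=Q^2$ and $\varphi=e^{\kappa\delta+\kappa'q}$. The exponent is a positive combination of some of the $q_c$, so $\varphi$ is a Schwartz function by (1). Where $Q\ne0$, equation (9) says that
$$\theta F^{\kappa/2}\varphi=\operatorname{div}(F^{\kappa/2}\varphi Y).$$
Choose $n$ so that $F^nY$ is polynomial. Put $G=F^n\varphi Y$, a Schwartz vector field, and $\zeta_0=\kappa/2-n-1$. The last identity becomes
$$(\zeta_0+1)\,G\cdot\nabla F+F\operatorname{div}G=\theta F^{n+1}\varphi,\tag{10}$$
which holds everywhere by continuity.

For large real $\zeta$ we have $\int\operatorname{div}(F^{\zeta+1}G)\,ds=0$. In the notation of Theorem 2, this is
$$(\zeta+1)\,\mathcal I(\zeta,G\cdot\nabla F)+\mathcal I(\zeta,F\operatorname{div}G)=0 .$$
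The identity extends meromorphically in $\zeta$. If $\kappa/2\notin\Sigma+\mathbb Z$, we may evaluate it at $\zeta_0$. By (10),
$$0=\theta\,\mathcal I(\zeta_0,F^{n+1}\varphi)=\theta\,\mathcal I(\kappa/2,\varphi)=\theta\int F^{\kappa/2}\varphi\,ds .$$
The integral is positive, so $\theta=0$.

The set $\Sigma$ does not depend on $\kappa$. Hence $\theta$ vanishes for all but countably many $\kappa$ in an interval. As $\theta$ is affine in $\kappa$, with value $\chi(q)$ at $\kappa=0$, we conclude that $\chi(q)=0$. ∎

### B Proof of Lemma 3

Order the basis so that $y=(y_1,\dots,y_N)$ has Jacobian determinant $\Delta\not\equiv0$. The hypothesis and the chain rule give
$$y=\hat y\circ h_*,\qquad \Delta/m_0=\pm(\hat\Delta/\hat m_0)\circ h_* .\tag{11}$$
In particular $\hat\Delta\not\equiv0$. Since $y$ is a function of the $q_c$, their Jacobian has rank $N$ over $\mathbb F$. The same holds for the $\hat q_k$.

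Put $r_k=\hat q_k\circ h_*$. Let $\Lambda$ and $\hat\Lambda$ be the rational spans, modulo constants, of the $q_c$ and the $r_k$ respectively. We first show that $\Lambda\subseteq\hat\Lambda$.

Suppose not, and let $\hat n=\dim\hat\Lambda$. After reindexing, $q_1,\dots,q_n$ form a basis of $(\Lambda+\hat\Lambda)/\hat\Lambda$, with $n\ge1$. Consider the subfields
$$K=\mathbb R(s,e^{q_1},\dots,e^{q_C}),\qquad\hat K=\mathbb R(h_*,e^{r_1},\dots,e^{r_{\hat C}})$$
of $\mathbb F$, and their compositum $E$. We have $\operatorname{trdeg}\hat K\le N+\hat n$, while Theorem 1 gives $\operatorname{trdeg}E\ge N+\hat n+n$. The derivations $E\to\mathbb F$ that vanish on $\hat K$ therefore form an $\mathbb F$-vector space of dimension at least $n$. By (11), each of them annihilates $y$ and $\Delta/m_0$.

For such a derivation $D$, consider, as in Ax's work,
$$\omega_D(\gamma)=De^\gamma/e^\gamma-D\gamma .$$
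This is additive on the group generated by the $q_c$, the $r_k$ and the constants. It vanishes on the $r_k$ and on the constants. So every $\omega_D(q_c)$ is a rational combination of $\omega_D(q_1),\dots,\omega_D(q_n)$.

If these $n$ values are zero, then $D$ acts on $K$ as $\sum_i(Ds_i)\partial_i$. Since $Dy=0$ and $\Delta\not\equiv0$, this forces $Ds=0$ and hence $D=0$. The linear map $D\mapsto(\omega_D(q_1),\dots,\omega_D(q_n))\in\mathbb F^n$ is thus injective. By dimension it is surjective.

Choose $D$ with image $(1,0,\dots,0)$. Its restriction to $K$ satisfies the hypotheses of Lemma 2, with rational $\chi_c$ and $\chi_1=1$. This contradiction proves $\Lambda\subseteq\hat\Lambda$.

The same argument applies to $h_*^{-1}$ on a ball inside $h_*(B)$. With analytic continuation, it gives $\hat\Lambda\subseteq\Lambda$. So each $r_k$ is a polynomial in $s$.

Some $N$ of the polynomials $\hat q_k(z)$ are algebraically independent, so the coordinates of $z$ are algebraic over the field they generate. It follows that the entries of $h_*$ are algebraic over $\mathbb R(s)$. So are their derivatives, and so is $J$. We may therefore apply (E) to
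$$\sum_cv_ce^{q_c}=J\sum_k\hat v_ke^{r_k}.$$
On each side the exponents are distinct modulo constants. For $v=v^0$ all coefficients are nonzero. Hence there is a bijection $\sigma$ such that each $r_{\sigma(c)}-q_c$ is constant. Comparing terms for arbitrary $v$ gives (5). Its instance $v=v^0$ shows that $J$ is constant. ∎

### C Proof of Theorem 4 for continuous mixing functions

We must show that all branches have the same bijection $\sigma$. By invariance of domain, $h$ is a homeomorphism of $\mathbb R^N$, and so $y=\hat y\circ h$ everywhere.

**Step 1: $h$ scales volume by a constant.** The set $O=\{\Delta\ne0\}\cap h^{-1}\{\hat\Delta\ne0\}$ is open and has full measure. Near each of its points, $h$ coincides with a branch. By (11) and continuity, $|\Delta|/m_0=(|\hat\Delta|/\hat m_0)\circ h$ everywhere. Thus $O=\{\Delta\neq0\}$.

The function $J=m_0/(\hat m_0\circ h)$ is continuous, and by Lemma 3 it is locally constant on $O$. Every line through a fixed point of $O$ meets $\{\Delta=0\}$ in a discrete set. So $J$ is constant on each such line, and hence on $\mathbb R^N$. Since $h$ carries $m_0\,ds$ to $\hat m_0\,dz$, it multiplies all volumes by $J$.

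**Step 2: where labels could change.** Define the polynomials
$$\ell_c=\log(v_c^0p_c),\qquad\hat\ell_k=\log(J\hat v^0_k\hat p_k).$$
By (5) and continuity, the multisets $\{\ell_c(s)\}$ and $\{\hat\ell_k(h(s))\}$ agree at every $s$.

Let $u$ be the product of the distinct irreducible real factors of the differences $\ell_c-\ell_{c'}$, $c\ne c'$, and put $\mathcal Z=\{u=0\}$. Define $\hat u$ and $\hat{\mathcal Z}$ likewise. Then $h(\mathcal Z)=\hat{\mathcal Z}$. For $s\notin\mathcal Z$ there is a unique bijection $\sigma_s$ with $\ell_c(s)=\hat\ell_{\sigma_s(c)}(h(s))$, and it is locally constant. It remains to show that it is constant.

Since $u$ is squarefree, the algebraic set $S=\{u=0,\nabla u=0\}$ has dimension at most $N-2$. So does its analogue $\hat S$. The closed set $S\cup h^{-1}(\hat S)$ then has topological dimension at most $N-2$, and its complement is connected (Hurewicz and Wallman, 1941, Chapters III and IV). It suffices to compare the two sides of $\mathcal Z$ at a point $s_0\in\mathcal Z$ of this complement.

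**Step 3: labels do not change.** Take a small box $B$ around $s_0$, in coordinates that include $u$. Let $B_\pm=B\cap\{\pm u>0\}$, and let $\sigma_\pm$ be the bijections on these two halves. Each set $h(B_\pm)$ is connected and avoids $\hat{\mathcal Z}$. Also, $\hat u$ takes both signs on $h(B)$. So $h(B_+)$ and $h(B_-)$ are the two sides of $\hat{\mathcal Z}$ in $h(B)$.

Fix $c\ne c'$. If $B$ is small enough, then on $B$ and $h(B)$ respectively,
$$\ell_c-\ell_{c'}=u^a\psi,\qquad\hat\ell_{\sigma_+(c)}-\hat\ell_{\sigma_+(c')}=\hat u^{\hat a}\hat\psi,$$
where $a,\hat a\ge0$ are integers and $\psi,\hat\psi$ are continuous and bounded away from zero and infinity.

As $\varepsilon\to0$, the set $\{s\in B_+:|\ell_c-\ell_{c'}|<\varepsilon\}$ has volume of order $\varepsilon^{1/a}$, or is eventually empty if $a=0$. Its image under $h$ is the corresponding set in $h(B_+)$, whose volume is governed in the same way by $\hat a$. Step 1 therefore gives $a=\hat a$.

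The two differences thus either both change sign or both keep their sign on crossing to the other side. This holds for every pair $c,c'$. Hence $\sigma_+$ matches the values $\ell_c(s)$ and $\hat\ell_k(h(s))$ in increasing order for $s\in B_-$ as well. Only $\sigma_-$ does so, and therefore $\sigma_+=\sigma_-$. ∎

### D Proof of Theorem 7

By (6), $d\le r^2$, so the Jacobian of $\Phi$ has rank at most $r^2-1$. All the negative statements follow from Theorem 5.

**Generic transition matrices.** For almost every pair $(U,U')$, both factors have rank $r$. Then $d$ is the rank of the $C\times r^2$ matrix of entrywise products of their columns. Its minors are polynomials on the affine space of pairs, so one example, with or without positivity, bounds the generic rank from below.

Take $\xi\in\mathbb R^C$ with distinct positive entries. Let the column space of $U$ be spanned by the entrywise powers $\xi^j$, and that of $U'$ by $\xi^{rj}$, for $0\le j<r$. Both spaces contain $\mathbf 1$, so bases with the required normalization exist. The products span the powers $\xi^0,\dots,\xi^{r^2-1}$. By the Vandermonde determinant, $d=\min(C,r^2)$ for almost every pair.

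Since $v^0=\pi$ and $\pi\odot\operatorname{col}A\subseteq\mathcal V$, twins have equal rows in $U$. For $r\ge2$ this happens only on a null set.

**Generic emission parameters.** Fix $A$. The natural parameter space is convex, so its boundary is null. On its interior, $p_c(s)$ is analytic in $\lambda_c$. Let $\lambda^*$ be an interior point.

The condition $\operatorname{rank}L=NV$ and assumption 3 of Theorem 3 exclude countably many proper algebraic sets. For assumption 1, perturb the first entry of $\lambda^*$ by $C$ distinct small amounts. The resulting densities are linearly independent, because the first statistic takes an interval of values. So some determinant $\det(p_c(s^j))_{c,j}$ is a nonzero analytic function of the parameters, and assumption 1 holds almost everywhere. Theorem 3 now gives statement 2.

Finally, suppose that $d\ge N+1$. Choose linearly independent $v^1,\dots,v^N\in\mathcal V$ whose entries sum to zero. Choose numbers $\eta_{ci}$ with $\sum_cv^k_c\eta_{ci}=\delta_{ki}$. Let $\lambda_c$ be obtained from $\lambda^*$ by adding $\varepsilon\eta_{ci}$ to the coefficient of the first statistic $T_{i1}$ of each component $i$. At a point where all $T_{i1}'(s_i)\ne0$, we have
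$$\partial_iy_k=\varepsilon\,\delta_{ik}T_{i1}'(s_i)+O(\varepsilon^2).$$
The value of $\Delta$ at this point is therefore a nonzero analytic function of the parameters. So (R) holds for almost all parameters.

If $r^2\ge N+1$, then $r\geq2$ and $\min(C,r^2)\ge N+1$. Almost every model then satisfies (R), has no twins and has $\operatorname{rank}L=NV$. Theorem 4 gives statement 1. ∎
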